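\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\argmax}{argmax}

\title[The Hellinger loss at every monotone density]{The Hellinger loss of the Grenander estimator is asymptotically normal at every monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hellinger distance, Grenander estimator, central limit theorem, Poisson process, stabilization.}

\begin{document}
\begin{abstract}
We prove that the standardized Hellinger loss of the Grenander estimator is asymptotically normal for every non-increasing density on $(0,\infty)$, and that the variance of the loss is always of exact order $1/n$. Nothing is assumed about smoothness, strict monotonicity, boundedness or the support. Under a logarithmic moment condition, all densities whose derivative does not vanish almost everywhere share the same limiting variance. The same results hold for a monotone Poisson intensity.
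\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}
The maximum likelihood estimator of a non-increasing density $\lambda$ is the slope $\hat\lambda_n$ of the least concave majorant of the empirical distribution function~\cite{grenander}. Its behavior at a point depends heavily on the local shape of $\lambda$. A negative derivative leads to the rate $n^{1/3}$ and Chernoff's distribution~\cite{rao,G85}, while flat parts, jumps and end points all have different asymptotics.

Global losses have Gaussian limits, but these have been derived for special shapes. For smooth, strictly decreasing densities on a compact interval, the $L_1$-error is treated in~\cite{G85,GHL} and the $L_p$-error in~\cite{KL,durot}. For the uniform density, the $L_2$-error is treated in~\cite{GP}, with another normalization and by means of an exact representation that is particular to that case.

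The first central limit theorem for the Hellinger loss $H_n$ is due to Lopuha\"a and Musta~\cite{LM}. They work in the setup of~\cite{durot} and assume that $\lambda$ lives on $[0,1]$, that $\lambda$ and $|\lambda'|$ are bounded away from zero and infinity, and that $\lambda'$ is H\"older continuous of order greater than $3/4$. For densities and Poisson intensities they find a limiting variance that is free of $\lambda$. Smoothed estimators of a strictly positive $\lambda$ are considered in~\cite{LM2}. Groeneboom~\cite{G21} later extended~\cite{GP} to a class of functionals that contains the squared Hellinger loss at the uniform density. We know of no other densities for which the limit law of $H_n$ has been found. The exponential, half-normal and triangular densities, for instance, are not covered. In the Gaussian sequence model, a normal approximation under a general convex constraint is available for the likelihood ratio statistic~\cite{HSS}.

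We show that in the density and Poisson models, monotonicity is the only assumption needed. For \emph{every} non-increasing density,
\[
\frac{H_n-\E H_n}{\sqrt{\Var H_n}}\to N(0,1),
\]
and $n\Var H_n$ eventually lies between two absolute constants. This follows from finite sample bounds with absolute constants, which also give the exact order of the Hellinger risk at each~$\lambda$ (Theorem~\ref{theo:main}). Next, we show that the limiting variance of~\cite{LM} persists, without any smoothness, as soon as $\int\lambda|\log\lambda|^p<\infty$ for some $p>2$ and $\lambda'$ is not zero almost everywhere. Finally, the explicit centering of~\cite{LM} remains valid under a piecewise H\"older condition of order greater than $1/2$, which allows jumps, flat parts, a pole and unbounded support (Theorem~\ref{theo:constants}). We do not consider the regression and failure rate models of~\cite{LM}.

The proof cuts the support into blocks on which the variation of $\log\lambda$ balances the noise. Such a balance underlies the risk bounds in~\cite{birge,cator}, and the two-sided bounds for Gaussian isotonic regression in~\cite{shang}. The main work is to show, uniformly in $\lambda$, that distant blocks are nearly independent and that the variance of $nH_n^2$ is proportional to the number of blocks. We borrow the notion of stabilization from~\cite{PY}, the idea of bounding a variance from below by inserting points from~\cite{PY,LPS}, and the idea of reversing a Poincar\'e inequality from~\cite{ST}.

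Section~\ref{sec:definitions} contains the block construction and the uniform estimates. The limit theorems are in Section~\ref{sec:main}. In Section~\ref{sec:discussion} we give examples and comment on the conditions.

\section{Definitions and preparatory results}
\label{sec:definitions}
Let $\lambda$ be a non-increasing probability density on $(0,\infty)$ with distribution function $\Lambda$. In the \emph{density model} we observe $n$ independent points with density $\lambda$. In the \emph{Poisson model} we observe a Poisson process with intensity $n\lambda$. There $n$ need not be an integer, so that the normalization of $\lambda$ is no restriction. Let $n\Lambda_n(t)$ be the number of points in $[0,t]$, let $\hat\lambda_n$ be the left derivative of the least concave majorant of $\Lambda_n$ on $[0,\infty)$, and put
\[
H_n^2=\frac12\int_0^\infty\Big(\sqrt{\hat\lambda_n(t)}-\sqrt{\lambda(t)}\Big)^2\dd t,
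\qquad T=2nH_n^2.
\]
Throughout, $n\ge10$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

We first transform the observations by $t\mapsto n\Lambda(t)$. Define the non-decreasing functions
\[
\phi(u)=-\log\lambda(\Lambda^{-1}(u)),\qquad
\psi(s)=\phi(s/n),\qquad
\tau(s)=\int_0^s e^{\psi(y)}\dd y=n\Lambda^{-1}(s/n),
\]
for $0<u<1$ and $0<s<n$. Set $\psi=-\infty$ on $(-\infty,0]$ and $\psi=\infty$ on $[n,\infty)$. Let $N$ be the counting process of the transformed points, $N(u,v]=N(v)-N(u)$ and $M(s)=N(s)-s$.

In this section and in all proofs, $\p$, $\E$ and $\Var$ refer to the Poisson model, where $N$ has unit rate on $[0,n]$. The density model is $\p^*=\p(\,\cdot\mid N(n)=n)$. If $B\subset[0,n]$ has length at most $n/2$, the restriction of $N$ to $B$ has likelihood ratio at most $\max_i\p(N(B^c)=i)/\p(N(n)=n)\le C$. Hence
\begin{equation}
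\label{eq:transfer}
\E^*F\le C\,\E F\quad\text{if $F\ge0$ depends only on the points in $B$.}
\end{equation}

Let $\hat N$ be the least majorant of $N$ that is concave as a function of $\tau$, and let $\rho(s)$ be the value of $\hat\lambda_n/\lambda$ at $\Lambda^{-1}(s/n)$. Then $\hat N(s)=\int_0^s\rho$, and
\begin{equation}
\label{eq:minmax}
T=\int_0^n\big(\sqrt{\rho(s)}-1\big)^2\dd s,
\qquad
\rho(s)=e^{\psi(s)}\inf_{u<s}\sup_{v\ge s}\frac{N(u,v]}{\tau(v)-\tau(u)},
\end{equation}
by the usual min-max formula. We call $s$ a \emph{contact point} if $\hat N(s)=N(s)$. The points $0$ and $n$ are contact points. A point $s<n$ is one if and only if it maximizes
\[
Y_\alpha(s)=N(s)-\alpha\tau(s)=M(s)+\int_0^s\big(1-\alpha e^{\psi(y)}\big)\dd y
\]
for some $\alpha\ge0$. We refer to $1-\alpha e^\psi$ as the drift of $Y_\alpha$. Between two contact points, $\hat N$ agrees with the majorant computed over any interval that contains both. These notions also make sense when $N$ is replaced by a finitely supported measure on $(0,n)$.

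The local scale of the problem and the corresponding distance are
\[
r(s)=\inf\big\{y\ge1:\psi(s+y)-\psi(s-y)\ge y^{-1/2}\big\},
\qquad d(a,b)=\int_a^b\frac{\mathrm{d}s}{r(s)},
\]
for $s\in[0,n]$ and $0\le a\le b\le n$. Our bounds are in terms of
\begin{equation}
\label{def:D}
D=D_n(\lambda)=d(0,n).
\end{equation}
By monotonicity of $\psi$,
\begin{align}
\psi(s+y)-\psi(s-y)&\ge r(s)^{-1/2}&&\text{if }y>r(s),\label{eq:steep}\\
\psi(s+y)-\psi(s-y)&\le r(s)^{-1/2}&&\text{if }0<y<r(s)\text{ and }r(s)>1.\label{eq:flat}
\end{align}
If $y$ is admissible in the definition of $r(s)$, then $y+|s-s'|$ is admissible for $r(s')$. So $r$ is $1$-Lipschitz and $|\log r(b)-\log r(a)|\le d(a,b)$. Moreover $1\le r(s)\le\max\{1,\min(s,n-s)\}$, which gives
\begin{equation}
\label{eq:rangeD}
2\log(n/2)\le D\le n.
\end{equation}
We will twice use the following consequence of the Hardy--Littlewood weak type inequality. For a finite measure $\nu$ on $\R$ and an interval $I$,
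\begin{equation}
\label{eq:HL}
\int_I\Big(\sup_{y>0}\frac{\nu[s-y,s+y]}{y}\Big)^{2/3}\dd s\le C|I|^{1/3}\nu(\R)^{2/3}.
\end{equation}

The noise is controlled through
\[
G(x,w)=\sup_{0\le s\le n}\frac{\sqrt w\,|M(s)-M(x)|}{\max(w,|s-x|)}.
\]
\begin{lemma}
\label{le:noise}
In both models, for $x\in[0,n]$, $w\ge1/11$ and $z>0$, the event $G(x,w)>z$ has probability at most $Ce^{-cz}$.
\end{lemma}
\begin{proof}
Let $y\ge1/11$. Doob's inequality for $\exp(\pm M/\sqrt y)$ shows that the oscillation of $M$ on a given interval of length at most $2y$ exceeds $z\sqrt y$ with $\p$-probability at most $Ce^{-cz}$. For $\p^*$, cut the interval at $n/2$ and use~\eqref{eq:transfer}. If $G(x,w)>z$, then for some $i\ge0$ and $y=2^iw$ the oscillation on $[x-y,x+y]\cap[0,n]$ exceeds $2^{i/2-1}z\sqrt y$. Now sum over $i$.
\end{proof}

The next two lemmas locate contact points.
\begin{lemma}
\label{le:wall}
Let $p<q$, $p<n$, $q>0$ and $y\ge1$, and suppose that $\psi(q)-\psi(p)\ge\delta$ with $0<\delta\le1$. In both models, outside an event of probability $Ce^{-c\delta\sqrt y}$, the interval $[p-y,q+y]$ contains a contact point of $N+\nu$ for every finitely supported measure $\nu$ on $(0,n)$ of mass at most $\delta y/8$.
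\end{lemma}
\begin{proof}
If $p\le0$ or $q\ge n$, the interval contains $0$ or $n$. Otherwise take $\alpha=e^{-\psi(p)-\delta/2}$. The drift is at least $\delta/3$ on $(0,p]$ and at most $-\delta/3$ on $[q,n)$. If $G(p,y)$ and $G(q,y)$ are at most $\delta\sqrt y/6$, then $Y_\alpha\le\max\{Y_\alpha(p),Y_\alpha(q)\}-\delta y/6$ outside $[p-y,q+y]$. So the maximum is attained in this interval, also after adding $\nu$. Apply Lemma~\ref{le:noise}.
\end{proof}

\begin{lemma}
\label{le:gap}
Let $0\le a<b\le n$ and $r_0=\min\{r(a),r(b)\}$. In both models, the probability $\pi$ that $[a,b]$ contains no contact point satisfies
\[
\text{\rm(i)}\quad\pi\le C\Big(\frac{r_0}{b-a}\Big)^{1/8},
\qquad\qquad
\text{\rm(ii)}\quad\pi\le C\exp\big(-c\,d(a,b)^{1/3}\big).
\]
\end{lemma}
\begin{proof}
We may assume $0<a<b<n$. For (i), first let $r=r(a)$ and $\epsilon=(r/(b-a))^{1/8}$, which we may take to be small. Put
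\[
R=r\epsilon^{-4}=(b-a)\epsilon^4,\qquad x=a+R,\qquad \eta=\epsilon R^{-1/2},\qquad \alpha=(1+\eta)e^{-\psi(x)}.
\]
The drift of $Y=Y_\alpha$ is at least $-\eta$ on $(0,x]$ and at most $-\eta$ on $[x,n)$. By~\eqref{eq:steep}, on $(0,a-2r]$ it is at least $1-(1+\eta)\exp(-r^{-1/2})\ge r^{-1/2}/2$. Consider the three events
\[
G(a,r/\epsilon)\le\frac1{4\sqrt\epsilon},\qquad
G(x,b-x)\le\frac1{2\epsilon},\qquad
\sup_{a\le s\le x}M(s)-M(a)\ge2\epsilon\sqrt R.
\]
On the first, for all $s\le a$,
\[
Y(s)-Y(a)\le\frac{\max(r/\epsilon,a-s)}{4\sqrt r}+2r\eta-\frac{(a-s-2r)_+}{2\sqrt r}
\le\frac{\sqrt r}{2\epsilon}=\frac{\epsilon\sqrt R}2.
\]
On the second, $Y(s)<Y(x)$ for $s\ge b$, because $\eta\sqrt{b-x}>1/(2\epsilon)$. On the third, $\sup_{[a,x]}Y\ge Y(a)+\epsilon\sqrt R$. Together they put the maximizer of $Y$ in $[a,b]$.

The first two events fail with probability at most $C\epsilon$, by Lemma~\ref{le:noise}. For the third, let $y=2\epsilon\sqrt R\ge1$ and stop the $\p$-martingale $M(a+\cdot)-M(a)$, continued beyond $n$, when it leaves $(-\sqrt R,y)$. Its jumps have size one. By optional stopping, it leaves downwards with probability at most $(y+1)/\sqrt R$, and the mean exit time is at most $(y+1)(\sqrt R+1)$. So the third event fails with probability at most $Cy/\sqrt R\le C\epsilon$. By~\eqref{eq:transfer} this also holds under~$\p^*$.

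For $r=r(b)$, take $x=b-R$ and $\alpha=(1-\eta)e^{-\psi(x)}$. The drift is at least $\eta$ on $(0,x]$, at most $\eta$ on $[x,n)$, and at most $-r^{-1/2}/2$ on $[b+2r,n)$. The same argument applies with time reversed. This proves (i).

For (ii), we may assume that $K=d(a,b)^{2/3}$ is large. If $\min(s-a,b-s)\ge Kr(s)$ for some $s$, use Lemma~\ref{le:wall} with $p=s-2r(s)$, $q=s+2r(s)$, $\delta=r(s)^{-1/2}$ and $y=(K-2)r(s)$. Otherwise $1/r(s)\le K/\min(s-a,b-s)$ on $(a,b)$. Since also $r\ge r_0/2$ within distance $r_0/2$ of $a$ and $b$, we obtain
\[
d(a,b)\le2+2K\log_+\frac{b-a}{r_0}.
\]
Thus $\log((b-a)/r_0)\ge d(a,b)^{1/3}/4$, and (ii) follows from (i).
\end{proof}

Let $m=\lceil8D\rceil$ and divide $(0,n]$ into \emph{blocks} $I_j=(s_{j-1},s_j]$, $1\le j\le m$, with $d(s_{j-1},s_j)=D/m\in[1/9,1/8]$. Their lengths $w_j$ satisfy
\begin{equation}
\label{eq:w}
r(s)/11\le w_j\le r(s)/7,\qquad s\in[s_{j-1},s_j].
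\end{equation}
Write $T=\sum_jT_j$ with $T_j=\int_{I_j}(\sqrt\rho-1)^2$. For $k\ge1$, let $J_j^k$ be the closure of $\bigcup_{|i-j|\le k}I_i$. Define $T_j^{(k)}$ as $T_j$, but with the majorant computed over $J_j^k$ only, and put $T^{(k)}=\sum_jT_j^{(k)}$. Under $\p$, the sequence $(T_j^{(k)})_j$ is $2k$-dependent.

\begin{lemma}
\label{le:blocks}
In both models, for all $j$, $k$ and $\cA\subset\{1,\dots,m\}$,
\begin{gather}
\|T_j\|_8+\|T_j^{(k)}\|_8\le C,\qquad \|T_j-T_j^{(k)}\|_4\le Ce^{-ck^{1/3}},\label{eq:moments}\\
\Big\|\sum_{j\in\cA}\big(T_j^{(k)}-\E T_j^{(k)}\big)\Big\|_4\le C\big(|\cA|^{1/2}+k^{3/2}\big).\label{eq:fourth}
\end{gather}
Moreover, with an absolute constant $C_0$,
\begin{equation}
\label{eq:varupper}
\Var T\le C_0^2D,\qquad \Var(T-T^{(k)})\le Ce^{-ck^{1/3}}D.
\end{equation}
\end{lemma}
\begin{proof}
The following bounds apply to the majorant over any interval that contains $J_j^1$. Suppose first that $r=r(s_j)>1$. Then $1<j<m$, and by~\eqref{eq:flat} and~\eqref{eq:w}, $\psi$ varies by at most $r^{-1/2}$ on $J_j^1$. Choosing $u=s_{j-2}$, respectively $v=s_{j+1}$, in~\eqref{eq:minmax}, we find that on $I_j$,
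\[
e^{-r^{-1/2}}\Big(1-\frac{G(s_{j+1},w_{j+1})}{\sqrt{w_{j+1}}}\Big)
\le\rho\le
e^{r^{-1/2}}\Big(1+\frac{G(s_{j-2},w_{j-1})}{\sqrt{w_{j-1}}}\Big).
\]
The loss on $I_j$ is at most $w_j\sup_{I_j}(\rho-1)^2$, and Lemma~\ref{le:noise} bounds its moments.

Suppose next that $r(s_j)=1$ and write $I_j=(a,b]$. Then $w_j\le1/7$ and the loss is at most $w_j+\int_a^b\rho$. If $b$ is a contact point, then $\int_a^b\rho\le N(a,b]$. If not, let $u<b<v$ be the nearest contact points and $x=\max(a,u)$. Then $\int_a^x\rho\le N(a,b]$. Since $\rho$ is non-decreasing on $(u,v)$,
\[
\int_x^b\rho\le\frac{b-x}{v-x}\int_x^v\rho\le\frac{b-a}{v-a}N(a,v].
\]
In both cases $\int_a^b\rho\le2w_j+2\sqrt{w_j}\,G(a,w_j)$. This proves the first part of~\eqref{eq:moments}. We have $T_j=T_j^{(k)}$ whenever $J_j^k$ contains a contact point on each side of $I_j$. So the second part follows from Lemma~\ref{le:gap}(ii) and H\"older's inequality.

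Under $\p$, the differences $T_j^{(l+1)}-T_j^{(l)}$ are $(2l+2)$-dependent. Their sum over $\cA$ therefore has standard deviation at most $C(l|\cA|)^{1/2}e^{-cl^{1/3}}$. Summing over $l$ gives~\eqref{eq:varupper}, and shows that the sum in~\eqref{eq:fourth} has variance at most $C|\cA|$. Its fourth cumulant is at most $Ck^3|\cA|$ by $2k$-dependence. This yields~\eqref{eq:fourth} under $\p$. For $\p^*$, split $\cA$ into the indices with $J_j^k\subset[0,n/2]$, those with $J_j^k\subset[n/2,n]$, and at most $2k+2$ others. Use~\eqref{eq:transfer} for the first two groups and~\eqref{eq:moments} for the third.
\end{proof}

The asymptotic variances of $T/\sqrt D$ in the two models will be
\[
V=\frac{\Var T}D,\qquad
V^*=V-\frac{\cov(T,N(n))^2}{nD}=\min_{\beta\in\R}\frac{\Var(T-\beta N(n))}D.
\]
For a general $\lambda$ there is no local limit from which their positivity could be read off. We show instead that at many places, inserting points forces the loss to increase.

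\begin{lemma}
\label{le:lower}
There are absolute constants $c,\epsilon_1,n_0>0$ such that for $n\ge n_0$ we have $V\ge c$ and $\E T\ge cD$. If in addition $D\le\epsilon_1n$, then $V^*\ge c$.
\end{lemma}
\begin{proof}
Let $Z=T-\beta N(n)$. We will find an absolute constant $c_2>0$ such that
\begin{equation}
\label{eq:claim}
\Var Z\ge cD\quad\text{whenever}\quad|\beta|\le\min\big\{c_2,C_0\sqrt{D/n}\big\}.
\end{equation}
The minimizing $\beta$ is $\cov(T,N(n))/n$, which is at most $C_0\sqrt{D/n}$ in absolute value. So~\eqref{eq:claim} gives the bounds for $V$ and $V^*$. Below, $L$ is a large constant, and dependence on $L$ is shown by a subscript. By~\eqref{eq:rangeD} we may assume that $D$ is large in terms of $L$.

\emph{Step 1: choice of locations.}
Define $x_i$ by $d(0,x_i)=iL$ for $0\le i\le q=\lfloor D/L\rfloor$, and put $y_i=x_i-x_{i-1}$. Then $y_i\ge L$, $y_1\le e^L$ and $y_{i+1}\le e^Ly_i$, because $r(0)=1$ and $\log r$ is $1$-Lipschitz for $d$. The numbers
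\[
g_i=\frac1{11}\sum_{l=1}^{11}\log\frac{y_{i+l}}{y_i},\qquad1\le i\le q-11,
\]
satisfy $g_i\le6L$ and, by telescoping, $\sum_ig_i\ge-\sum_{i\le11}\log y_i\ge-66L$. Hence at least $(q-11-66L)/(6L+1)\ge D/(8L^2)$ of them are at least $-1$. Using the inequality of arithmetic and geometric means, $11/e>4$, and $\sum y_i\le n$, we find at least $D/(16L^2)$ indices $i$ with
\begin{equation}
\label{eq:good}
y_{i+1}+\dots+y_{i+11}>4y_i,\qquad y_i\le16L^2n/D.
\end{equation}

Fix such an $i$ and write $x=x_i$, $y=y_i$. For $s\in[x-y,x]$ we have $y\ge r(s)(1-e^{-L/2})$, so that $r(s)<2y$. Let $\omega=\psi(x+2y)-\psi(x-3y)$. If $\omega<\infty$, let $\nu$ be the measure $\mathrm{d}\psi$ on $(x-3y,x+2y)$. By~\eqref{eq:steep}, $r(s)^{-3/2}\le\nu[s-r(s),s+r(s)]/r(s)$ on $[x-y,x]$, and~\eqref{eq:HL} gives $L\le Cy^{1/3}\omega^{2/3}$. In all cases, therefore,
\[
\omega\ge\delta:=\min\{1,c_1L^{3/2}y^{-1/2}\}
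\]
with $c_1$ absolute. For large $L$,
\begin{equation}
\label{eq:delta}
L\le\delta^2y\le c_1^2L^3,\qquad \delta\ge\min\big\{1,\tfrac14c_1\sqrt{LD/n}\big\}.
\end{equation}
Put $z=x+4y$. By~\eqref{eq:good}, $z<x_{i+11}$, and so $e^{-12L}y/L\le r(z)\le6y$.

\emph{Step 2: inserting points.}
Let $h=\lfloor\delta y/24\rfloor\ge\delta y/48$. For a constant $A\ge5$, let $\Omega$ be the event that
\begin{itemize}
\item[(a)] $[x-4y,x+3y]$ contains a contact point of $N+\nu$ for every finitely supported $\nu$ of mass at most $3h$;
\item[(b)] $[z,x+Ay]$ contains a contact point of $N$;
\item[(c)] the oscillation of $M$ on $[x-Ay,x+Ay]\cap[0,n]$ is at most $h/2$.
\end{itemize}
By Lemma~\ref{le:gap}(i) we can fix $A$, independently of $L$, such that (b) has probability at least~$3/4$. By Lemmas~\ref{le:noise} and~\ref{le:wall} and~\eqref{eq:delta}, we then have $\p(\Omega)\ge1/2$ for large $L$. Define $c_2$ by $3c_2=1/(768A)$. Fix $L$ so large that also $c_2L\ge48$ and $c_1c_2\sqrt L\ge4C_0$. Then $|\beta|\le c_2\delta$ for $\beta$ as in~\eqref{eq:claim}.

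Let $Q=(z-3\eta y,z]$, where $\eta\in(0,1/3)$ is small in terms of $L$, and let $Q_1,Q_2,Q_3$ be its consecutive thirds. Obtain $N_1$ from $N$ by adding $h$ independent uniform points to each of $Q_1$ and $Q_3$. Obtain $N_2$ from $N_1$ by adding $h$ such points to $Q_2$. We claim that
\begin{equation}
\label{eq:increase}
T(N_2)-T(N_1)\ge2c_2\delta h\quad\text{on }\Omega.
\end{equation}
Add the points in $Q_2$ one at a time, and let the mass $\theta$ of the current point $s$ grow from $0$ to~$1$. Denote the current measure by $\tilde N$, and let $u<s\le v$ be its nearest contact points. The loss is continuous in $\theta$, and the set of contact points changes only finitely often. Between changes, $\rho$ is proportional to $\tilde N(u,v]$ on $(u,v]$ and does not vary elsewhere. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:derivative}
\frac{\mathrm{d}T}{\mathrm{d}\theta}=1-\frac{\int_u^v\sqrt\rho}{\int_u^v\rho}\ge1-\bar\rho^{-1/2},
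\qquad\bar\rho=\frac{\tilde N(u,v]}{v-u}.
\end{equation}
A maximizer of $Y_\alpha$ remains one when mass is added to its left. So (a) and (b) give $x-4y\le u<v\le x+Ay$. There are three cases.

If $(u,v]\not\subset Q$, then $(u,v]$ contains $Q_1$ or $Q_3$. By (c), $\bar\rho\ge1+h/(4Ay)\ge1+\delta/(192A)$, and~\eqref{eq:derivative} is at least $3c_2\delta$.

If $(u,v]\subset Q$ and $r(z)>1$, then for small $\eta$ the variation of $\psi$ on $Q$ is at most $r(z)^{-1/2}\le\min(1,C_L\delta)$. The slope of the majorant on $(u,v]$ is at least $\tilde N(u,z]/(\tau(z)-\tau(u))$, and $\tilde N(u,z]\ge z-u+h/2$ because $Q_3\subset(u,z]$. Thus, for small $\eta$,
\[
\bar\rho\ge\frac{1+h/(6\eta y)}{1+2C_L\delta}\ge1+\delta,
\]
and~\eqref{eq:derivative} is again at least $3c_2\delta$.

If $(u,v]\subset Q$ and $r(z)=1$, then $y\le C_L$, $\delta\ge c_L$ and $\bar\rho\ge\theta/(3\eta y)$. So~\eqref{eq:derivative} is at least $3c_2\delta-(3\eta y/\theta)^{1/2}$. The integral of the subtracted term over $0<\theta<1$ is at most $c_2\delta$ for small $\eta$.

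Each point therefore increases $T$ by at least $2c_2\delta$, which proves~\eqref{eq:increase}. It follows that $Z(N_2)-Z(N_1)\ge c_2\delta h\ge1$ on $\Omega$.

Adding $h$ uniform points to $Q_l$ changes the Poisson law by the likelihood ratio $h!\binom{N(Q_l)}h(\eta y)^{-h}$. Its second moment is
\[
\sum_{j=0}^h\binom hj^2j!\,(\eta y)^{-j}\le e^{h^2/(\eta y)}\le C_L.
\]
Let $Z_Q$ be $Z$ minus its conditional expectation given the points outside $Q$. Since $N_1$ and $N_2$ agree outside $Q$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:influence}
\tfrac12\le\E|Z_Q(N_1)|+\E|Z_Q(N_2)|\le C_L\|Z_Q\|_2.
\end{equation}

\emph{Step 3: summing over the locations.}
As $L$ is now fixed, we drop the subscripts. Let $Z=\sum_\cA Z^\cA$ be the Hoeffding decomposition with respect to the independent configurations in $I_1,\dots,I_m$. Then $\|Z_Q\|_2^2$ is at most the sum of $\|Z^\cA\|_2^2$ over all $\cA$ that contain a block meeting $Q$. Each block meets at most twelve of the intervals $Q$ belonging to the indices in~\eqref{eq:good}. Also, $T^{(l)}-\beta N(n)$ has no components with $|\cA|>2l+1$. So~\eqref{eq:influence} yields, for every $k\ge1$,
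\[
cD\le\sum_\cA|\cA|\,\|Z^\cA\|_2^2=\sum_{l\ge0}\sum_{|\cA|>l}\|Z^\cA\|_2^2
\le(2k+1)\Var Z+2\sum_{l\ge k}\Var(T-T^{(l)}).
\]
By~\eqref{eq:varupper}, a large fixed $k$ gives~\eqref{eq:claim}.

Finally, $2k$-dependence and Lemma~\ref{le:blocks} imply
\[
cD\le\Var T\le Ck\sum_j\E T_j^2+Cke^{-ck^{1/3}}D.
\]
A large fixed $k$ gives $\sum_j\E T_j^2\ge cD$. Since $(\sum_j\E T_j^2)^2\le\E T\sum_j\E T_j^3\le CD\,\E T$, we conclude that $\E T\ge cD$.
\end{proof}

The last lemma is the normal approximation. The passage to a fixed sample size uses Fourier inversion, as in~\cite{holst}.

\begin{lemma}
\label{le:fourier}
Let $S=(T-\E T)/\sqrt D$. Then $\E S^4+\E^*S^4\le C$, and for all $t\in\R$,
\[
\big|\E e^{itS}-e^{-Vt^2/2}\big|+\big|\E^*e^{itS}-e^{-V^*t^2/2}\big|\le CD^{-1/25}(1+|t|^3).
\]
\end{lemma}
\begin{proof}
We start with a standard estimate (cf.~\cite{tikhomirov}). If $\xi=\sum_j\xi_j$ with centered $l$-dependent summands, $l\ge1$, then
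\begin{equation}
\label{eq:mdep}
\big|\E e^{i\xi}-e^{-\Var(\xi)/2}\big|\le Cl^2\sum_j\E|\xi_j|^3.
\end{equation}
Indeed, let $\chi(u)=\E e^{iu\xi}$, and let $\xi_j'$ and $\xi_j''$ be the sums over indices within distance $l$ and $2l$ of $j$. Then $\chi'(u)=i\sum_j\E[\xi_j(e^{iu\xi}-e^{iu(\xi-\xi_j')})]$. Replace the difference by $iu\xi_j'e^{iu(\xi-\xi_j'')}$, factorize by independence, and replace $\E e^{iu(\xi-\xi_j'')}$ by $\chi(u)$. This bounds $|\chi'(u)+u\Var(\xi)\chi(u)|$ on $[0,1]$ by the right side of~\eqref{eq:mdep}, and integration gives~\eqref{eq:mdep}.

Take $k=\lceil\log^4D\rceil$. Let $\cB$ index the $\lceil D^{9/10}\rceil$ longest blocks, so that
\[
b:=\frac1n\sum_{j\in\cB}w_j\ge cD^{-1/10},\qquad w_j\le nD^{-9/10}\quad(j\notin\cB).
\]
Let $\cA$ be the set of indices at distance more than $k$ from $\cB$, and put $S_0=D^{-1/2}\sum_{j\in\cA}(T_j^{(k)}-\E T_j^{(k)})$. At most $CkD^{9/10}$ indices are omitted. By Lemma~\ref{le:blocks}, in both models,
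\begin{equation}
\label{eq:S0}
\|S_0\|_4\le C,\qquad\|S-S_0\|_4\le CD^{-1/25}.
\end{equation}
Write $\zeta=M(n)/\sqrt n=\zeta_0+\zeta_1$, where $\zeta_1$ is the contribution of the blocks in $\cB$. Under $\p$, $\zeta_1$ is independent of $(S_0,\zeta_0)$. Since $\E|N(I_j)-w_j|^3\le Cw_j^{3/2}$, the bound~\eqref{eq:mdep} for $\xi=tS_0+\theta\zeta_0$ is at most $Ck^2D^{-9/20}(|t|^3+|\theta|^3)$. With $\theta=0$ and~\eqref{eq:S0}, this settles the Poisson model.

For $|\theta|\le\pi\sqrt n$, the formula for the Poisson characteristic function gives
\[
|\E e^{i\theta\zeta_1}|\le e^{-b\theta^2/5},\qquad
|\E e^{i\theta\zeta_1}-e^{-b\theta^2/2}|\le n^{-1/2}|\theta|^3e^{-b\theta^2/5}.
\]
Since $D\le n$, it follows that in this range
\begin{equation}
\label{eq:joint}
\big|\E e^{itS_0+i\theta\zeta}-e^{-\Var(tS_0+\theta\zeta)/2}\big|\le Ck^2D^{-9/20}(|t|^3+|\theta|^3)e^{-b\theta^2/5}.
\end{equation}
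By Fourier inversion and Stirling's formula,
\[
\E^*e^{itS_0}=\frac{1+O(1/n)}{\sqrt{2\pi}}\int_{-\pi\sqrt n}^{\pi\sqrt n}\E e^{itS_0+i\theta\zeta}\dd\theta.
\]
The right side of~\eqref{eq:joint} integrates to at most $Ck^2D^{-1/4}(1+|t|^3)$. The Gaussian term is at most $e^{-b\theta^2/2}$, so its integral over $|\theta|>\pi\sqrt n$ is at most $C/(b\sqrt n)\le CD^{-2/5}$. Its integral over $\R$ is
\[
\sqrt{2\pi}\exp\big(-\tfrac12t^2\{\Var S_0-\cov(S_0,\zeta)^2\}\big).
\]
By~\eqref{eq:S0} we may replace $S_0$ by $S$ on both sides, at a cost of $CD^{-1/25}(1+t^2)$.
\end{proof}

\section{Main result}
\label{sec:main}
In the statements of this section, probabilities and moments refer to the model under consideration. We write $\Phi$ for the standard normal distribution function, and recall that $D_n(\lambda)$ is defined in~\eqref{def:D}.

\begin{theo}
\label{theo:main}
There are absolute constants $c,C,\epsilon_0,n_0>0$ such that the following holds in both models, for every non-increasing density $\lambda$ on $(0,\infty)$.
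\begin{itemize}
\item[(i)] For $n\ge n_0$, we have $cD_n(\lambda)\le n\E H_n^2\le CD_n(\lambda)$.
\item[(ii)] Let $n\ge n_0$, and in the density model suppose that $\E H_n^2\le\epsilon_0$. Then $c\le n\Var H_n\le C$, and
\[
\sup_{x\in\R}\Big|\p\Big(\frac{H_n-\E H_n}{\sqrt{\Var H_n}}\le x\Big)-\Phi(x)\Big|
\le CD_n(\lambda)^{-1/200}\le C(\log n)^{-1/200}.
\]
The last display also holds with $H_n^2$ in place of $H_n$.
\item[(iii)] For fixed $\lambda$, we have $\E H_n^2\to0$. Consequently, the standardized versions of $H_n$ and $H_n^2$ converge in distribution to $N(0,1)$.
\end{itemize}
\end{theo}
\begin{proof}
Lemmas~\ref{le:blocks} and~\ref{le:lower} give $cD\le\E T\le CD$, and Lemma~\ref{le:fourier} gives $|\E^*T-\E T|\le C\sqrt D$. With~\eqref{eq:rangeD}, this proves (i).

For (ii), choose $\epsilon_0$ so small that, by (i), $\E^*H_n^2\le\epsilon_0$ implies $D\le\epsilon_1n$. Let $v=V$ in the Poisson model and $v=V^*$ in the density model. Then $c\le v\le C$ by Lemma~\ref{le:lower}. Put $\epsilon=D^{-1/25}$. By Lemma~\ref{le:fourier}, the characteristic functions of $S$ and $N(0,v)$ differ by at most $C\min\{|t|,\epsilon(1+|t|^3)\}$. Esseen's smoothing inequality on $|t|\le\epsilon^{-1/4}$ and the fourth moment bound show that the distribution functions differ at $x$ by at most $C\min(\epsilon^{1/4},x^{-4})$. On integrating, we see that the mean and variance of $S$ are within $C\epsilon^{1/8}$ of $0$ and $v$. This proves the normal approximation for $H_n^2$.

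Now let $U=\sqrt T-\sqrt{\E T}=\sqrt{2n}H_n-\sqrt{\E T}$. Then
\[
|U|\le\frac{|T-\E T|}{\sqrt{\E T}}\le C|S|,\qquad
U=\sqrt{\frac D{4\E T}}\,S-\frac{U^2}{2\sqrt{\E T}}.
\]
In both models $U$ has a bounded fourth moment, and the last term has mean $O(D^{-1/2})$. So the preceding argument applies to $U$, with $vD/(4\E T)$ in place of $v$. In particular, the variance of $\sqrt nH_n$ equals
\begin{equation}
\label{eq:varH}
\frac{vD}{8\E T}+O(D^{-1/200}).
\end{equation}
This proves (ii), after increasing $n_0$.

For (iii), note that $r(nu)\to\infty$ at each continuity point $u$ of $\phi$. Since $r\ge1$, we get $D/n=\int_0^1\mathrm{d}u/r(nu)\to0$. Now use (i) and (ii).
\end{proof}

We next identify the mean and the variance. Let $W$ be a standard two-sided Brownian motion, and let
\[
X(a)=\argmax_{x\in\R}\{W(x)-(x-a)^2\},\qquad
k_2=\int_0^\infty\cov\big(X(0)^2,(X(a)-a)^2\big)\dd a.
\]
We will use the following facts. The process $X(a)-a$ is stationary, and $\p(|X(0)|>x)\le Ce^{-cx^3}$~\cite{G89}. Moreover, $X$ is a pure jump process, and its expected number of jumps in an interval is a finite constant times the length~\cite[Lemma~2.3]{G11}. With $\lambda'$ the almost everywhere derivative, put
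\[
\cI(\lambda)=\int_{\{\lambda>0\}}\frac{|\lambda'(t)|^{2/3}}{\lambda(t)^{1/3}}\dd t=\int_0^1\phi'(u)^{2/3}\dd u.
\]
The constants of~\cite{LM} for our two models are
\[
\mu^2=2^{-2/3}\E[X(0)^2]\,\cI(\lambda),\qquad\sigma^2=2^{1/3}k_2\,\cI(\lambda).
\]
We consider two conditions.
\begin{itemize}
\item[(B1)] $\sum_{i\in\mathbb Z}p_i^{1/3}<\infty$, where $p_i$ is the length of the interval $\{u:i\le\phi(u)<i+1\}$.
\item[(B2)] There are a finite set $E\subset[0,1]$ containing $0$ and $1$, and constants $C'>0$ and $\gamma\in(1/2,1]$, such that $\phi$ is differentiable off $E$ and, with $e(u)=\mathrm{dist}(u,E)>0$,
\[
\phi'(u)\le\frac{C'}{e(u)},\qquad
|\phi'(v)-\phi'(u)|\le C'\phi'(u)\Big(\frac{|v-u|}{e(u)}\Big)^\gamma\quad\text{for }|v-u|\le\frac{e(u)}2.
\]
\end{itemize}
By H\"older's inequality, (B1) holds if $\int\lambda|\log\lambda|^p=\int_0^1|\phi|^p$ is finite for some $p>2$. Under (B2), $\phi$ grows at most logarithmically at $0$ and $1$, so (B2) implies (B1).

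\begin{theo}
\label{theo:constants}
Suppose that $\lambda'$ is not zero almost everywhere. In both models, the following holds.
\begin{itemize}
\item[(i)] Under {\rm(B1)}, $\cI(\lambda)$ is finite, $\mu_n^2:=2n^{2/3}\E H_n^2\to\mu^2$, and
\[
n^{1/6}\Big\{n^{2/3}\int_0^\infty\Big(\sqrt{\hat\lambda_n(t)}-\sqrt{\lambda(t)}\Big)^2\dd t-\mu_n^2\Big\}\to N(0,\sigma^2).
\]
\item[(ii)] Under {\rm(B2)}, $\mu_n^2=\mu^2+o(n^{-1/6})$, so that $\mu_n^2$ may be replaced by $\mu^2$.
\end{itemize}
\end{theo}
\begin{proof}
Both parts use the same rescaling. Given a point $s$ and a length $\ell$, define
\[
\theta(z)=\int_0^ze^{\psi(s+\ell y)-\psi(s)}\dd y,\qquad
\Gamma(\theta(z))=\frac{M(s+\ell z)-M(s)}{\sqrt\ell}-\sqrt\ell\,(\theta(z)-z).
\]
Then $\theta(z)$ is an increasing affine function of $\tau(s+\ell z)$, and $N(s+\ell z)-N(s)=\ell\theta(z)+\sqrt\ell\,\Gamma(\theta(z))$. Let $\hat\Gamma$ be the least concave majorant of $\Gamma$ over the image of $J_j^k$. The function $\rho$ in the definition of $T_j^{(k)}$ is then given almost everywhere by
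\begin{equation}
\label{eq:rescale}
\rho(s+\ell z)=\theta'(z)\big\{1+\ell^{-1/2}\hat\Gamma'(\theta(z))\big\}.
\end{equation}
We write $\Gamma_0(x)=W(x)-x^2$.

\emph{Part (i).}
At each point $u$ where $\phi$ is differentiable, the definition of $r$ gives $n^{2/3}/r(nu)\to(2\phi'(u))^{2/3}$. To dominate this sequence, let $u$ lie in the interior $E_i$ of $\{i\le\phi<i+1\}$. With $y=r(nu)/n$ we have
\[
\frac{n^{2/3}}{r(nu)}=\Big(\frac{r(nu)^{-1/2}}y\Big)^{2/3}.
\]
If $[u-y,u+y]\not\subset E_i$, this is at most $\mathrm{dist}(u,E_i^c)^{-2/3}$. Otherwise, by~\eqref{eq:steep}, it is at most the integrand in~\eqref{eq:HL} for the measure $\mathrm{d}\phi$ on $E_i$, which has mass at most one. The two bounds do not depend on $n$, and their integrals over $E_i$ are at most $Cp_i^{1/3}$. By (B1) and dominated convergence,
\begin{equation}
\label{eq:limitD}
n^{-1/3}D\to2^{2/3}\cI(\lambda)\in(0,\infty),
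\end{equation}
and the probability densities $n/(Dr(nu))$ converge in $L_1(0,1)$ to $(\phi')^{2/3}/\cI(\lambda)$.

Let $j(u)$ index the block that contains $nu$. Under these densities, $j(u)$ is uniform on $\{1,\dots,m\}$. Hence $m^{-1}\sum_ja_{n,j}\to a$ for every bounded array such that $a_{n,j(u)}\to a$ whenever $0<\phi'(u)<\infty$.

Fix such a $u$ and fix $k$. Let $j=j(u)$, let $s$ be the midpoint of $I_j$, and take $\ell=(2n/\phi'(u))^{2/3}$. Differentiability at $u$ implies that, locally uniformly in $z$,
\[
\sqrt\ell\,\big(e^{\psi(s+\ell z)-\psi(s)}-1\big)\to2z,\qquad r(s+\ell z)/\ell\to4^{-2/3}.
\]
So the rescaled blocks near $I_j$ converge to consecutive intervals of length $4^{-2/3}/8$, and $\Gamma\to\Gamma_0$ in distribution, uniformly on compacts. Uniform convergence carries over to concave majorants. Their slopes then converge almost everywhere, and boundedly away from the end points. By~\eqref{eq:rescale}, the variables $T_i^{(k)}$, $|i-j|\le2k$, and $(N(J_j^k)-|J_j^k|)/\sqrt{w_j}$ converge jointly to a law that depends only on $k$. By~\eqref{eq:moments}, the first two moments converge as well. Therefore the arrays
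\[
\E T_j^{(k)},\qquad\cov(T_j^{(k)},T^{(k)}),\qquad \kappa_j=w_j^{-1/2}\cov(T_j^{(k)},N(n))
\]
have limits along $j=j(u)$ that depend only on $k$. For fixed $k$, they are bounded uniformly in $j$ and $n$.

The limit of $\kappa_j$ is zero. Indeed, the limit of $T_j^{(k)}$ is the integral of $\frac14(\hat\Gamma'(x)+2x)^2$ over a symmetric interval, with $\hat\Gamma$ now the majorant of $\Gamma_0$ over a larger symmetric interval. This is unchanged when $W(x)$ is replaced by $W(-x)$, whereas the increment of $W$ over the larger interval changes sign.

It follows that $\E T^{(k)}/D$ and $\Var(T^{(k)})/D$ converge to constants that depend only on $k$, and that $\cov(T^{(k)},N(n))^2\le n\sum_j\kappa_j^2=o(nD)$. Since~\eqref{eq:moments} and~\eqref{eq:varupper} are uniform in $n$, we can let $k\to\infty$. With~\eqref{eq:limitD}, we obtain absolute constants $a_0,b_0$, positive by Lemma~\ref{le:lower}, such that
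\begin{equation}
\label{eq:limits}
n^{-1/3}\E T\to a_0\cI(\lambda),\qquad n^{-1/3}DV\to b_0\cI(\lambda),\qquad n^{-1/3}DV^*\to b_0\cI(\lambda).
\end{equation}
By Lemma~\ref{le:fourier}, $n^{-1/6}(T-\E T)\to N(0,b_0\cI(\lambda))$ in both models, and $\E^*T-\E T=o(n^{1/6})$.

It suffices to evaluate $a_0$ and $b_0$ at a single density. For $\lambda(t)=3/2-t$ on $[0,1]$, Theorem~3.1 in~\cite{LM} states that $n^{-1/6}(T-n^{1/3}\mu^2)\to N(0,\sigma^2)$. Hence $a_0=2^{-2/3}\E[X(0)^2]$ and $b_0=2^{1/3}k_2$.

\emph{Part (ii).}
We have to show that $\E T=n^{1/3}\mu^2+o(n^{1/6})$. Constants may now depend on~$\lambda$, and $\tilde O$ denotes a bound up to a fixed power of $\log n$, uniform over the blocks. Put $\Delta(s)=ne(s/n)$ and $\ell(s)=(2n/\phi'(s/n))^{2/3}\in(0,\infty]$. Then $\psi'=2\ell^{-3/2}$ and
\begin{equation}
\label{eq:mu}
n^{1/3}\mu^2=\E[X(0)^2]\int_0^n\frac{\mathrm{d}s}{\ell(s)}.
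\end{equation}
Condition (B2) gives $\ell\ge c\Delta^{2/3}$ and $r\ge c\min(\ell,\Delta)$.

Call a block \emph{regular} if it contains a point $s$ with $\ell(s)\le n^{-1/10}\Delta(s)$. On the other blocks,
\[
\frac1r+\frac1\ell\le C\min\big\{n^{1/10}\Delta^{-1},1+\Delta^{-2/3}\big\}.
\]
So their number is $O(n^{1/10}\log n)$, and so are their contributions to $\E T$ and to~\eqref{eq:mu}.

Let $I_j$ be regular, with $s$ as above. Write $\ell=\ell(s)\ge cn^{1/5}$ and $\epsilon=(\ell/\Delta(s))^\gamma+\ell^{-1/2}$, and take $k=\lceil\log^4n\rceil$. For $|z|\le\log^5n$, (B2) gives
\begin{equation}
\label{eq:theta}
\psi'(s+\ell z)=2\ell^{-3/2}(1+\tilde O(\epsilon)),\qquad\sqrt\ell\,(\theta'(z)-1)=2z+\tilde O(\epsilon).
\end{equation}
In particular $r(s+\ell z)/\ell\to4^{-2/3}$ for $|z|\le\frac12\log^5n$. The image of $J_j^k$ therefore extends over a distance of order $k$ on both sides of zero, and the image $I$ of $I_j$ lies in $[-1,1]$.

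By the Koml\'os--Major--Tusn\'ady approximation~\cite{KMT}, a compensated unit rate Poisson process can be coupled with a Brownian motion such that their distance on $[0,R]$, $R\ge2$, exceeds $C\log R+x$ with probability at most $Ce^{-cx}$. The bounds that follow hold outside an event of probability $O(n^{-4})$. There is a two-sided Brownian motion $B$ with
\[
\ell^{-1/2}\{M(s+\ell z)-M(s)\}=B(z)+\tilde O(\ell^{-1/2}),\qquad|z|\le\log^5n.
\]
Define a Brownian motion $W$ by $W(\theta(z))=\int_0^z\sqrt{\theta'}\dd B$ on this range, and continue it independently. On each side of zero, $W\circ\theta-B$ is a Gaussian martingale with variance $\tilde O(1/\ell)$. Together with~\eqref{eq:theta}, this gives $\Gamma=\Gamma_0+\tilde O(\epsilon)$ on the image of $J_j^k$.

Let $\hat\Gamma_0$ be the least concave majorant of $\Gamma_0$ on $\R$. It touches $\Gamma_0$ at $X(a)$, with supporting slope $-2a$. We may assume that $|X(a)-a|\le\frac12\log n$ for $a=\pm\log n$. On $[-2,2]$, $\hat\Gamma_0$ then agrees with the majorant over the image of $J_j^k$, so that $\hat\Gamma-\hat\Gamma_0=\tilde O(\epsilon)$ there. Both slopes are $\tilde O(1)$ on $[-1,1]$.

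On $[-1,1]$, $\hat\Gamma_0$ has at most $K$ linear pieces, where $K$ is the number of jumps of $X$ in $[-\log n,\log n]$ and $\E K=O(\log n)$. On each piece, $\hat\Gamma-\hat\Gamma_0$ is concave, so its total variation is at most four times its supremum norm. Hence $\int_{-1}^1|\hat\Gamma'-\hat\Gamma_0'|=\tilde O(\epsilon)K$. By~\eqref{eq:rescale} and~\eqref{eq:theta},
\[
T_j^{(k)}=\frac14\int_I\big(\hat\Gamma_0'(x)+2x\big)^2\dd x+\tilde O(\epsilon)(1+K).
\]
Since $\p(\hat\Gamma_0'(x)>-2a)=\p(X(a)>x)$, the variable $\hat\Gamma_0'(x)+2x$ is distributed as $2X(0)$. The exceptional event contributes $O(n^{-2})$ to the expectation by the Cauchy--Schwarz inequality, and $T_j-T_j^{(k)}$ does so by~\eqref{eq:moments}. As $\epsilon\ge n^{-1/2}$, we obtain
\[
\E T_j=\E[X(0)^2]\,|I|+\tilde O(\epsilon)=\E[X(0)^2]\int_{I_j}\frac{\mathrm{d}y}{\ell(y)}+\tilde O(\epsilon).
\]
A regular block has length of order $\ell$, and $\ell\ge c\Delta^{2/3}$. So the sum of $\epsilon$ over the regular blocks is at most
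\[
C\int_{\{\Delta\ge1\}}\big(\ell^{\gamma-1}\Delta^{-\gamma}+\ell^{-3/2}\big)\dd s
\le C\int_1^ny^{-(2+\gamma)/3}\dd y=\tilde O(n^{(1-\gamma)/3}).
\]
Since $\gamma>1/2$, the total error is $o(n^{1/6})$.
\end{proof}

\begin{cor}
\label{cor:hellinger}
Assume {\rm(B1)} and suppose that $\lambda'$ is not zero almost everywhere. In both models, $n^{1/3}\E H_n\to\mu/\sqrt2$, $n\Var H_n\to\tilde\sigma^2$, and
\[
\sqrt n\,(H_n-\E H_n)\to N(0,\tilde\sigma^2),\qquad\tilde\sigma^2=\frac{k_2}{4\E[X(0)^2]}.
\]
Under {\rm(B2)}, $\E H_n$ may be replaced by $n^{-1/3}\mu/\sqrt2$.
\end{cor}
\begin{proof}
By~\eqref{eq:limits}, the expression in~\eqref{eq:varH} tends to $\sigma^2/(8\mu^2)=\tilde\sigma^2$. The proof of Theorem~\ref{theo:main} shows that $\sqrt{2n}H_n-\sqrt{\E T}$ is asymptotically normal and that its mean tends to zero. Finally, $\sqrt{\E T}=n^{1/6}(\mu+o(1))$, and under (B2) we have $\sqrt{\E T}=n^{1/6}\mu+o(1)$.
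\end{proof}

\section{Discussion}
\label{sec:discussion}
Under the assumptions of~\cite{LM}, $\phi'=(|\lambda'|/\lambda^2)\circ\Lambda^{-1}$ is bounded away from zero and H\"older continuous of order greater than $3/4$. Thus (B2) holds with $E=\{0,1\}$, and Theorem~\ref{theo:constants} contains their theorem for densities and Poisson intensities. Non-decreasing functions on $[0,1]$ are covered by reflection.

Condition (B2) also holds for many standard families outside their assumptions. For the exponential density, the Pareto densities $a(1+t)^{-a-1}$ with $a>0$, and the densities $a(1-t)^{a-1}$ on $(0,1)$ with $a>1$, $\phi'(u)$ is a multiple of $1/(1-u)$. For the unbounded densities $at^{a-1}$ on $(0,1)$ with $0<a<1$, it is a multiple of $1/u$. For the half-normal density, $\phi'(u)=t/\lambda(t)$ at $t=\Lambda^{-1}(u)$, and both $\phi'$ and $(\log\phi')'$ are $O(1/e(u))$. Finitely many jumps and flat pieces are allowed too. As an example, the exponential density has $\cI(\lambda)=3$, so that
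\[
\sqrt n\Big\{H_n-n^{-1/3}\big(3\cdot2^{-5/3}\E[X(0)^2]\big)^{1/2}\Big\}\to N(0,\tilde\sigma^2).
\]

Neither assumption of Theorem~\ref{theo:constants}(i) can simply be omitted. For the uniform density, Theorem~1.2 in~\cite{G21}, applied to $h(z)=(\sqrt z-1)^2$, shows that $T$ is asymptotically normal with mean $\frac14\log n$ and variance $\frac3{16}\log n$. As for the tails, every non-decreasing $\phi$ defines a density through $\Lambda^{-1}(u)=\int_0^ue^\phi$. Take $\phi(u)=(1-u)^{-b}$. For $0<y\le n/2$, $r(n-y)$ is of order $\max\{1,(y^{1+b}/n^b)^{2/3}\}$. By Theorem~\ref{theo:main}(i), $\E H_n^2$ is then of order $n^{-2/3}\log n$ if $b=1/2$, and of order $n^{-1/(1+b)}$ if $b>1/2$. For $b=1/2$, the integral $\int\lambda|\log\lambda|^p$ is finite for all $p<2$. So the threshold $2$ in the moment condition cannot be lowered. In all these cases Theorem~\ref{theo:main} still gives Gaussian fluctuations of order $n^{-1/2}$ for $H_n$.

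In the Poisson model, the normal approximation is uniform over all non-increasing densities. In the density model it is uniform over those with $\E H_n^2\le\epsilon_0$. It therefore holds along any sequence of densities for which the estimator is Hellinger consistent. Some restriction of this kind is needed in Theorem~\ref{theo:main}(ii). If $\phi(u)=Ku$, then $\int\sqrt\rho\le2(n/K)^{1/2}(\int\rho)^{1/2}$ between consecutive contact points. Hence $0\le1-H_n^2\le2(n/K)^{1/2}$, and $\Var H_n\to0$ as $K\to\infty$ with $n$ fixed. We have made no attempt to optimize the exponent $1/200$, and we do not claim that the bound $\gamma>1/2$ in (B2) is sharp.

\end{document}
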